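# Can a Decoded Path Be Told from a True One? Sharp Path-Law Orders for Semigroup-Factorized SPDE Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

A semigroup-factorized solver, such as the neural integrator BRiSE of Hu, Xu and Li, returns the exact stochastic convolution plus a correction with finitely many coefficients per step. We ask how close the law of its whole trajectory can be to the true path law. At fixed spectral resolution, with nondegenerate noise and smooth Lipschitz drift, the best order in total variation is **1/2, 3/2 or infinity**. It is 1/2 exactly when the dynamics is not reversible, and it is infinite exactly when an associated Schrödinger potential is affine. The two bridge features of BRiSE suffice in all three cases. BRiSE itself cannot exceed order 1/2 for any nonconstant drift, however it is trained, because its correction vanishes at the start of each step. We remove this constraint and give an explicit decoder with path-space relative entropy $O(H^3)$ for reversible dynamics, where $H$ is the step size. We also compute the sharp entropy constants for polynomial decoders. For the one-dimensional semilinear heat equation with white noise and $K$ modes, we prove that the optimal distance is of order $\min\{H^{3/2}K^{5/2},H^{1/4}\}$.

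## 1 Introduction

### 1.1 Background and Motivation

BRiSE [1] solves a semilinear SPDE with additive noise by treating the linear stochastic part exactly. On each step, a network reads the endpoint and the time integral of the Ornstein–Uhlenbeck (OU) innovation. It predicts a polynomial forcing, which is integrated against the semigroup. The output is a continuous trajectory, and [1] bounds its distance from the solution driven by the same noise.

Simulated trajectories are also used as samples, for instance to estimate exit probabilities or to test statistical procedures. The worst bias over all bounded functionals of a trajectory is the total variation distance between path laws. A small pathwise error does not control this distance.

Two properties of the architecture pull in opposite directions here. The correction is finite-dimensional, so almost all of the noise passes through unchanged. But the correction anticipates the noise within each step, so the usual Girsanov formula for the entropy does not apply. We determine exactly how much this anticipation can gain.

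### 1.2 Related Work

**Pathwise approximation.** For heat equations with space-time white noise, schemes based on Wiener increments have temporal order at most 1/4 [2]. Sampling the stochastic convolution [3] raises the order to almost one [4, 5]. For additive-noise SDEs, increments and time integrals of the noise give strong order 3/2; see [7] and its references. The Legendre expansion and the interpolating parabola that we use come from Foster, Lyons and Oberhauser [6]. Lévy area is the classical obstruction to strong approximation with noncommutative noise [8, 9]. Below it becomes an obstruction in law for additive noise.

**Divergences between path laws.** For Langevin diffusions, Girsanov's theorem gives path-space entropy $O(H)$ for the Euler scheme and $O(H^2)$ for Ozaki's local linearization [10]. Marginals at a fixed time can converge faster [11]. The work closest to ours is that of Zhang [12], who uses the anticipating change of variables going back to Ramer [13] to prove process-level upper bounds for midpoint methods. We use the same change of variables in Section 4.3. We know of no earlier path-space bound of order $H^3$ for a scheme of this type, and no lower bound valid for all such schemes.

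**Exact simulation and dimension reduction.** For gradient drifts, Itô's formula removes the stochastic integral from the Girsanov density. This identity underlies the filters of Beneš [15] and the rejection sampler of Beskos and Roberts [14], and we rely on it too. That sampler is exact, but it uses an unbounded random number of proposals and does not follow a prescribed noise path. The idea of bounding the entropy lost in a projection by a logarithmic Sobolev inequality is taken from Zahm et al. [16].

### 1.3 Main Contributions

- We classify the optimal path-law order over all decoders with boundedly many coefficients per step, including those with learned, state-dependent bases (Theorem 3.1).
- We find the leading constant of the optimal entropy for polynomial decoders. It shows that the initial-drift consistency imposed in [1] costs a full order in total variation for reversible dynamics (Theorem 3.2).
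- We construct an explicit decoder, using the inputs of BRiSE and no training, with path-space entropy $O(H^3)$ for reversible dynamics (Theorem 3.3).
- We prove matching bounds, uniform in the number of modes, for space-time white noise. An order barrier of 1/4 reappears for the path law, although the stochastic convolution is sampled exactly (Theorem 3.4).

### 1.4 Organization

Section 2 defines the decoders and Section 3 states the results. Section 4 contains the proofs. Examples and conclusions follow in Sections 5 and 6, and the Appendix evaluates the constants.

## 2 Preliminaries

### 2.1 Problem Setup

Consider $du=(\mathsf Lu+F(u))\,dt+\sigma\,dW^Q$, where $\mathsf Le_k=-\lambda_ke_k$ and $Qe_k=q_ke_k$ in an orthonormal basis, with $\lambda_k\ge0$. Retain $K$ modes and assume $\sigma^2q_k>0$ for each of them. Dividing the $k$th coefficient by $\sigma\sqrt{q_k}$ turns the Galerkin system into

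$$
dX_t=b(X_t)\,dt+dW_t,\qquad b(x)=-\Lambda x+f(x),\qquad X_0=x_0\in\mathbb R^K. \tag{1}
$$

Here $\Lambda=\operatorname{diag}(\lambda_k)$ and $W$ is a standard Brownian motion. **Throughout, $f$ is smooth and all its derivatives of order at least one are bounded.**

Let $S$ and $A$ be the symmetric and antisymmetric parts of the Jacobian $f'$. We call (1) *reversible* if $A\equiv0$. In that case $f=\nabla\Phi$, and we define the potential

$$
\varphi(x)=\tfrac12|f(x)|^2-\Lambda x\cdot f(x)+\tfrac12\operatorname{div}f(x). \tag{2}
$$

Fix $T>0$ and put $H=T/N$, $t_n=nH$, $E_s=e^{-s\Lambda}$ and $D_s=\int_0^sE_r\,dr$. The OU innovation and the two bridge features of [1] are

$$
Y_n(s)=\int_0^sE_{s-r}\,dW_{t_n+r},\qquad \eta_n=Y_n(H),\qquad J_n=\int_0^HY_n(s)\,ds.
$$

### 2.2 Decoders and Path-Law Distances

Let $V$ be a finite-dimensional subspace of $\mathfrak H=L^2(0,1;\mathbb R^K)$. A *decoder with correction space $V$* is a process with $\widehat X_0=x_0$ and

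$$
\widehat X_{t_n+s}=E_sx+\int_0^sE_{s-r}\big(f(x)+c_n(r/H)\big)\,dr+Y_n(s),\qquad x=\widehat X_{t_n},\quad 0\le s\le H, \tag{3}
$$

where $c_n$ is a random element of $V$. The only restriction is that the increments of $W$ on $[t_n,t_{n+1}]$ are independent of $\widehat X|_{[0,t_n]}$. Thus $c_n$ may use the past, all the noise in the current step, and extra randomness.

A *decoder of rank at most $r$* is defined in the same way, with $V$ replaced by spaces $V_n(x)$ of dimension at most $r$. These may depend on $H$, on $n$, and measurably on the state $x$.

The *free* and *anchored* polynomial spaces are

$$
V_M=\{\mathbb R^K\text{-valued polynomials of degree}\le M\},\qquad V_M^0=\{c\in V_M:c(0)=0\}.
$$

Exponential Euler has space $V_0^0=\{0\}$. The full BRiSE reconstruction, which is the remainder plus the stochastic convolution, has space $V_M^0$ with default $M=2$. This holds for every network and every training procedure.

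Let $P$ and $\widehat P$ be the laws of $X$ and $\widehat X$ on $C([0,T];\mathbb R^K)$. Taking infima over decoders with space $V$, set

$$
\mathrm{KL}_H(V)=\inf\mathrm{KL}(P\,\|\,\widehat P),\qquad \mathrm{TV}_H(V)=\inf\,\sup_B|P(B)-\widehat P(B)|.
$$

Write $\mathrm{TV}_H^{[r]}$ for the second infimum taken over decoders of rank at most $r$. Pinsker's inequality gives $\mathrm{TV}^2\le\mathrm{KL}/2$.

## 3 Methodology

We first keep $K$ fixed and let $H\to0$. Section 3.4 refines both resolutions together.

### 3.1 The Three Possible Orders

**Theorem 3.1 (Trichotomy).** *Fix $r\ge2K$.*

1. *If (1) is not reversible, then $\mathrm{TV}_H^{[r]}\asymp H^{1/2}$.*
2. *If (1) is reversible and $\varphi$ is not affine, then $\mathrm{TV}_H^{[r]}\asymp H^{3/2}$.*
3. *If (1) is reversible and $\varphi$ is affine, then $\mathrm{TV}_H^{[r]}=0$ for every $H$.*

*In each case the order is attained by a decoder whose correction is a function of $(x,\eta_n,J_n,H)$.*

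The lower bounds come from a test that multiplies pairs of noise coordinates which the decoder cannot change. The proof is in Section 4.4.

### 3.2 Sharp Constants for Polynomial Decoders

Let $\|\cdot\|_{\rm HS}$ denote the Hilbert–Schmidt norm, and put

$$
\mathsf s=\int_0^T\mathbb E\|S(X_t)\|_{\rm HS}^2\,dt,\qquad \mathsf a=\int_0^T\mathbb E\|A(X_t)\|_{\rm HS}^2\,dt.
$$

**Theorem 3.2 (Optimal entropy).** *For $M\ge0$,*

$$
\lim_{H\to0}\frac{\mathrm{KL}_H(V_M^0)}H=\frac{\mathsf s}{4(M+1)^4}+\Big(1+\frac2{(M+1)^2}\Big)\frac{\mathsf a}{4(2M+3)},
\qquad
\lim_{H\to0}\frac{\mathrm{KL}_H(V_M)}H=\frac{\mathsf a}{4(2M+3)}. \tag{4}
$$

*If (1) is reversible and $M\ge1$, then*

$$
\lim_{H\to0}\frac{\mathrm{KL}_H(V_M)}{H^3}=\frac{\kappa_M}4\int_0^T\mathbb E\|\nabla^2\varphi(X_t)\|_{\rm HS}^2\,dt,
\qquad
\kappa_M=\frac{2M^2+5M+4}{8(2M+1)^2(2M+3)^2(2M+5)}. \tag{5}
$$

*Whenever one of these limits is positive, $\mathrm{TV}_H\asymp\sqrt{\mathrm{KL}_H}$ for that space. In particular, $\mathrm{TV}_H(V_M^0)\asymp H^{1/2}$ for every nonconstant $f$.*

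Hence every BRiSE model with $M=2$ has entropy at least $(\mathsf s/324+11\mathsf a/252+o(1))H$. Exponential Euler has $(\mathsf s/4+\mathsf a/4+o(1))H$. Training can improve the constant, but it cannot improve the order. The proof is in Sections 4.2 and 4.4.

### 3.3 An Explicit Bridge-Informed Decoder

Let $(\tau_i,\omega_i)_{i=1}^3$ be the three-point Gauss rule on $[0,1]$. Its nodes are $\frac12$ and $\frac12\pm\frac{\sqrt{15}}{10}$, with weights $\frac49$ and $\frac5{18}$ respectively. Define

$$
\begin{aligned}
\overline Y(\tau)&=\tau\eta_n+6\tau(1-\tau)\big(J_n/H-\eta_n/2\big),\\
f_i&=f\big(x+H\tau_i\,b(x)+\overline Y(\tau_i)\big),\\
p(\tau)&=\sum_{i=1}^3\omega_i\big[1+3(2\tau-1)(2\tau_i-1)\big]f_i+\frac H{30}\Delta f(x),
\end{aligned} \tag{6}
$$

where $\Delta$ is the componentwise Laplacian on $\mathbb R^K$. Use $c_n=p-f(x)\in V_1$ in (3). Each step needs four evaluations of $f$ and one of $\Delta f$.

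**Theorem 3.3 (Third-order entropy).** *The decoder (6) satisfies $\sup_{t\le T}\|X_t-\widehat X_t\|_{L^2(\Omega)}\le CH^{3/2}$. If (1) is reversible, then for all small $H$ it also satisfies*

$$
\mathrm{KL}(P\,\|\,\widehat P)\le CH^3.
$$

In the reversible case, every bounded measurable path functional therefore has bias $O(H^{3/2})$. The strong order is classical for schemes with this information. We include it to show that accuracy in law costs no pathwise order. The proof is in Section 4.3.

### 3.4 Joint Refinement for Space-Time White Noise

Consider $du=(u_{xx}+F(u))\,dt+dW$ on $(0,1)$, with Dirichlet conditions, space-time white noise and $u_0\in H_0^1$. Here $e_k=\sqrt2\sin(k\pi\,\cdot)$ and $\lambda_k=(k\pi)^2$. Let $F:\mathbb R\to\mathbb R$ be smooth and nonconstant, with bounded derivatives of all positive orders.

**Theorem 3.4 (Bounds uniform in $K$).** *Fix $M\ge0$ and $r\ge1$, and put $R=\min\{K,H^{-1/2}\}$. There are $K_0$ and $H_0>0$ such that the following hold for $K\ge K_0$ and $H\le H_0$, with constants independent of $K$ and $H$.*

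1. *$\mathrm{TV}_H(V_M^0)\asymp(HR)^{1/2}$.*
2. *$\mathrm{TV}_H(V_1)\le C(H^3R^5)^{1/2}$. Conversely, $\mathrm{TV}_H(V)\ge c(H^3R^5)^{1/2}$ for every $V=\bigoplus_{k\le K}V_{(k)}e_k$ with $V_{(k)}\subset L^2(0,1)$ and $\dim V_{(k)}\le r$.*

Removing the anchor thus gains a factor $HK^2$ when $HK^2\le1$. When $HK^2\ge1$, no bounded number of temporal basis functions per mode does better than $H^{1/4}$. The proof is in Section 4.5.

## 4 Further Theoretical Analysis

### 4.1 Analytical Setting

Put $\varepsilon=\sqrt H$ and $\mathcal Ih(\tau)=\int_0^\tau h$. Let $L_j$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\gamma$ be Wiener measure on $C_0([0,1];\mathbb R^K)$.

**Drivers.** For a continuous trajectory $y$, write $x=y(t_n)$ and $Z_\tau=y(t_n+H\tau)$. Its $n$th *driver* $U=U^n$ is defined by

$$
Z_\tau=x+H\int_0^\tau\big(-\Lambda Z_s+f(x)\big)\,ds+\varepsilon U_\tau,\qquad0\le\tau\le1. \tag{7}
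$$

The trajectory up to $t_{n+1}$ and the drivers $U^0,\dots,U^n$ determine each other. With $W^n_\tau=\varepsilon^{-1}(W_{t_n+H\tau}-W_{t_n})$,

$$
U^n=W^n+\varepsilon\mathcal Ic_n\ \ \text{for a decoder},\qquad U^n=W^n+\varepsilon\mathcal I\big(f(Z)-f(x)\big)\ \ \text{for }X. \tag{8}
$$

For $h\in\mathfrak H$ we write $U(h)=\int h\cdot dU$. We define it through the Legendre series of $h$, so that it is jointly measurable in $(U,h)$.

**Densities.** Let $\mu_x$ be the law of the true driver given $X_{t_n}=x$. By Girsanov's theorem, $\rho_x=d\mu_x/d\gamma$ satisfies

$$
\log\rho_x=\varepsilon\int_0^1\big(f(Z)-f(x)\big)\cdot dU-\frac H2\int_0^1|f(Z)-f(x)|^2\,d\tau. \tag{9}
$$

In the reversible case, Itô's formula for $\Phi(Z)$ gives a version defined for every continuous $U$:

$$
\log\rho_x=\Phi(Z_1)-\Phi(x)-H\int_0^1\varphi(Z_\tau)\,d\tau-\varepsilon f(x)\cdot U_1-\frac H2|f(x)|^2. \tag{10}
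$$

**Remainders.** In Sections 4.2–4.4, $K$ is fixed. We write $G=\mathcal O(\varepsilon^m)$ if, for all $q<\infty$ and $a>0$, there are $C$ and $H_0$ such that

$$
\|G\|_{L^q(\gamma)}\le C\varepsilon^me^{a|x|^2}\qquad\text{for all }x\text{ and all }H\le H_0.
$$

For functions of $\tau$ we use the supremum norm. This notation respects products and conditional expectations. Gronwall's inequality and Fernique's theorem give $\sup_{t\le T}\mathbb Ee^{a|X_t|^2}<\infty$ for small $a$, so such bounds can be averaged over $x=X_{t_n}$.

From (7), $\|Z-x\|_\infty\le C\varepsilon(1+|x|+\|U\|_\infty)$. Let $\mathcal M$ be the stochastic integral in (9). Cauchy–Schwarz gives

$$
\mathbb E_\gamma\rho_x^q\le\big(\mathbb E_\gamma e^{(2q^2-q)\langle\mathcal M\rangle_1}\big)^{1/2}, \tag{11}
$$

so $\rho_x=\mathcal O(1)$. In the reversible case, (10) also gives the pointwise bound

$$
|\log\rho_x(U)|\le C\varepsilon\big(1+|x|^2+\|U\|_\infty^2\big). \tag{12}
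$$

The exponential of the right side is $\mathcal O(1)$. Finally, if $G=\mathcal O(\varepsilon^m)$ and $e^G=\mathcal O(1)$, then $e^G=1+G+\mathcal O(\varepsilon^{2m})$, because $|e^G-1-G|\le G^2(1+e^G)$.

**Second chaos.** For a self-adjoint Hilbert–Schmidt operator $\mathcal G$ on $\mathfrak H$, let $I_2(\mathcal G)$ be the double Wiener integral of its kernel [18]. Then

$$
\mathbb E_\gamma I_2(\mathcal G)^2=2\|\mathcal G\|_{\rm HS}^2,\qquad \mathbb E_\gamma\big[I_2(\mathcal G)U(h)U(h')\big]=2\langle\mathcal Gh,h'\rangle. \tag{13}
$$

### 4.2 The Optimal Entropy

Let $(v_i)$ be an orthonormal basis of $V$, and let $\Pi$ be the projection onto $V^\perp$. Split $U=\overline U+U^\perp$, where $\overline U=\sum_iU(v_i)\mathcal Iv_i$. The two parts are independent under $\gamma$. Put $\rho_x^V=\mathbb E_\gamma[\rho_x\mid U^\perp]$, and write $\operatorname{Ent}(g)=\mathbb E_\gamma[g\log g]$ for a density $g$.

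**Lemma 4.1 (Exact reduction).** *The infimum $\mathrm{KL}_H(V)$ is attained, and*

$$
\mathrm{KL}_H(V)=\sum_{n<N}\mathbb E\operatorname{Ent}\big(\rho^V_{X_{t_n}}\big).
$$

*Proof.* For any decoder, (8) gives $(U^n)^\perp=(W^n)^\perp$. Given the past, this part therefore has the same law as under $\gamma$. Under $P$ it has conditional density $\rho_x^V$. The chain rule for entropy and the data-processing inequality give the lower bound.

For equality, keep $U^\perp=(W^n)^\perp$ and draw $\overline U$ from its conditional law under $\mu_x$ given $U^\perp$. If $V\ne\{0\}$, the independent Gaussian vector $(W^n(v_i))_i$ can supply the randomness through a measurable map. Then $U-W^n\in\mathcal IV$, so this defines a decoder. Its driver has density $\rho_x/\rho_x^V$, and the step contributes exactly $\operatorname{Ent}(\rho_x^V)$. ∎

Let $P_0=\mathcal I+\mathcal I^*$ be the projection onto constants in $L^2(0,1)$, and put $\mathcal A=(\mathcal I-\mathcal I^*)/2$. Define

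$$
\mathcal G_x^{(1)}=\tfrac12P_0\otimes S(x)+\mathcal A\otimes A(x),\qquad \mathcal G_x^{(2)}=-\tfrac12\,\mathcal I^*\mathcal I\otimes\nabla^2\varphi(x).
$$

**Lemma 4.2 (Density expansion).** *The expansion*

$$
\rho_x^V=1+H^mI_2\big(\Pi\mathcal G_x^{(m)}\Pi\big)+\mathcal O(\varepsilon^{2m+1}) \tag{14}
$$

*holds with $m=1$ for every fixed $V$. It holds with $m=2$ if (1) is reversible and $V=V_M$ with $M\ge1$.*

*Proof.* We have $f(Z)-f(x)=\varepsilon f'(x)U+\mathcal O(\varepsilon^2)$, with an adapted remainder. By (9) and the Burkholder inequality,

$$
\rho_x=1+H\int_0^1f'(x)U_\tau\cdot dU_\tau+\mathcal O(\varepsilon^3).
$$

The integral is $I_2$ of the symmetric part of $\mathcal I\otimes f'(x)$, which is $\mathcal G_x^{(1)}$. Conditioning on $U^\perp$ replaces $\mathcal G$ by $\Pi\mathcal G\Pi$. This proves the case $m=1$.

For $m=2$, put $B=U^\perp$. Since $V$ contains the affine functions, $B_1=0$ and $\int_0^1B=0$. Let $\overline Z$ solve (7) with driver $\overline U$. Then $Z=\overline Z+\varepsilon\widetilde B$, where $\widetilde B=B-H\Lambda\mathcal I\widetilde B$. It follows in turn that

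$$
\widetilde B=B+\mathcal O(\varepsilon^2),\qquad\int_0^1\widetilde B=\mathcal O(\varepsilon^2),\qquad\widetilde B_1=\mathcal O(\varepsilon^4).
$$

Also $\overline Z=x+\varepsilon\overline U+\mathcal O(\varepsilon^2)$ and $U_1=\overline U_1$.

Compare (10) at $U$ and at $\overline U$. The change in $\Phi$ is $\mathcal O(\varepsilon^5)$, and so is the linear term $\varepsilon^3\nabla\varphi(x)\cdot\int\widetilde B$. Taylor's formula leaves

$$
\log\rho_x(U)-\log\rho_x(\overline U)=-\varepsilon^4\int_0^1\nabla^2\varphi(x)\big(\overline U+\tfrac12B,\,B\big)\,d\tau+\mathcal O(\varepsilon^5).
$$

By (12) we may exponentiate, and $\rho_x(\overline U)=1+\mathcal O(\varepsilon)$. Averaging over the centered variable $\overline U$ gives

$$
\rho_x^V=\mathbb E_\gamma\rho_x(\overline U)-\frac{\varepsilon^4}2\int_0^1\nabla^2\varphi(x)(B,B)\,d\tau+\mathcal O(\varepsilon^5).
$$

Subtract the expectation of this identity and use $\mathbb E_\gamma\rho_x^V=1$. The centered quadratic term is $H^2I_2(\Pi\mathcal G_x^{(2)}\Pi)$. ∎

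*Proof of (4) and (5).* For $y\ge0$,

$$
\big|y\log y-(y-1)-\tfrac12(y-1)^2\big|\le|y-1|^3.
$$

Hence (13) and (14) give

$$
\operatorname{Ent}(\rho_x^V)=H^{2m}\|\Pi\mathcal G_x^{(m)}\Pi\|_{\rm HS}^2+\mathcal O(\varepsilon^{4m+1}).
$$

By Lemma 4.1 and convergence of Riemann sums,

$$
H^{1-2m}\,\mathrm{KL}_H(V)\longrightarrow\int_0^T\mathbb E\|\Pi\mathcal G_{X_t}^{(m)}\Pi\|_{\rm HS}^2\,dt. \tag{15}
$$

The Appendix evaluates these norms. ∎

### 4.3 Analysis of the Explicit Decoder

*Proof of Theorem 3.3.* Consider one step and write $W=W^n$. Functions without an argument are evaluated at $x$. Put

$$
\xi_j=\int L_j\,dW\in\mathbb R^K,\qquad \overline W=\xi_0\mathcal IL_0+\xi_1\mathcal IL_1,\qquad w=W_1,\qquad z=\int_0^1W.
$$

The parabola $\overline W$ starts at zero and has endpoint $w$ and integral $z$. Therefore $\overline Y=\varepsilon\overline W+\varepsilon^3\mathcal R_HW$, where the linear operators $\mathcal R_H$ are uniformly bounded in the supremum norm.

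Let $\mathsf P$ be the projection onto $V_1$. The Gauss rule is exact up to degree five, so

$$
p=f+\varepsilon\,\mathsf P[f'\overline W]+\varepsilon^2\Big(\mathsf P\big[\tau f'b+\tfrac12f''(\overline W,\overline W)\big]+\tfrac1{30}\Delta f\Big)+\mathcal O(\varepsilon^3). \tag{16}
$$

**Pathwise error.** The exact solution started at $x$ is $x+\varepsilon W_\tau+\varepsilon^2\tau b+\mathcal O(\varepsilon^3)$. Its forcing differs from $p$ by $\mathcal O(\varepsilon)$, so the local error is $\mathcal O(\varepsilon^3)$ throughout the step. Since $\int W=\int\overline W$, the local error at the endpoint is

$$
\varepsilon^4\Big(\frac12\int_0^1\big[f''(W,W)-f''(\overline W,\overline W)\big]\,d\tau-\frac{\Delta f}{30}\Big)+\mathcal O(\varepsilon^5).
$$

For each coordinate, $\int\mathbb EW^2=\frac12$ and $\int\mathbb E\overline W^2=\frac13+\frac1{10}$. The leading term therefore has mean zero.

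Split the endpoint errors along $X$ into martingale differences and conditional means. Their partial sums then have $L^2$ norm at most $C(\sqrt NH^2+NH^{5/2})\le CH^{3/2}$. For every noise path, the increment of the decoder over a step is $CH$-Lipschitz in $x$. The discrete Gronwall inequality gives the claim at the nodes, and the local bound extends it to all times.

**Likelihood ratio.** Now let $f=\nabla\Phi$, so that $f'=S$. Write $c_n=\mathbf c_0L_0+\mathbf c_1L_1$. The map $W\mapsto U=W+\varepsilon\mathcal Ic_n$ fixes $W-\overline W$ and sends $\xi=(\xi_0,\xi_1)$ to $\xi+\varepsilon\mathbf c$. We have $|\partial_\xi\mathbf c|\le C\varepsilon$ everywhere, so for small $H$ this is a diffeomorphism in $\xi$.

Let $\nu_x$ be the law of $U$. The change of variables in $\mathbb R^{2K}$ gives

$$
\frac{d\gamma}{d\nu_x}(U)=\det(I+\varepsilon\partial_\xi\mathbf c)\exp\Big(-\varepsilon\,\mathbf c\cdot\xi-\frac{\varepsilon^2}2|\mathbf c|^2\Big).
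$$

Combining this with (10), the log-likelihood ratio $\mathcal L=\log\frac{d\mu_x}{d\nu_x}(U)$ is

$$
\mathcal L=\Phi(Z_1)-\Phi(x)+\log\det(I+\varepsilon\partial_\xi\mathbf c)-\varepsilon^2\!\int\varphi(Z)-\varepsilon\!\int p\cdot d\overline W-\frac{\varepsilon^2}2\!\int|p|^2, \tag{17}
$$

where $Z$ is the decoded path.

**Cancellation.** We expand the five terms of (17). From (7) and (16),

$$
Z=x+\varepsilon W+\mathcal O(\varepsilon^2),\qquad Z_1=x+\varepsilon w+\varepsilon^2b+\varepsilon^3(S-\Lambda)z+\mathcal O(\varepsilon^4).
$$

For the determinant, put $\chi=L_0\mathcal IL_0+L_1\mathcal IL_1=6\tau^3-9\tau^2+4\tau$. Differentiating (6) and using $\nabla\operatorname{div}f=\Delta f$ gives

$$
\log\det(I+\varepsilon\partial_\xi\mathbf c)=\varepsilon^2\sum_i\omega_i\chi(\tau_i)\big(\operatorname{div}f+\varepsilon\,\Delta f\cdot\overline W_{\tau_i}\big)+\mathcal O(\varepsilon^4).
$$

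The quadrature is again exact. We have $\int\chi=\frac12$ and $\int\chi\overline W=\frac z2+\frac w{30}$; it suffices to check the second identity on $\tau$ and $\tau^2$.

In $\int p\cdot d\overline W$ the projection $\mathsf P$ can be dropped, because $\overline W'\in V_1$. The terms $S\overline W\cdot d\overline W$ and $f''(\overline W,\overline W)\cdot d\overline W$ are exact differentials. Put $\Theta=\frac16\nabla^3\Phi(w,w,w)$. Up to $\mathcal O(\varepsilon^4)$,

$$
\begin{aligned}
\Phi(Z_1)-\Phi(x)&=\varepsilon f\cdot w+\varepsilon^2\big(f\cdot b+\tfrac12Sw\cdot w\big)+\varepsilon^3\big((S-\Lambda)f\cdot z+Sb\cdot w+\Theta\big),\\
\log\det&=\tfrac12\varepsilon^2\operatorname{div}f+\varepsilon^3\Delta f\cdot\big(\tfrac12z+\tfrac1{30}w\big),\\
\varepsilon^2\textstyle\int\varphi(Z)&=\varepsilon^2\varphi+\varepsilon^3\nabla\varphi\cdot z,\\
\varepsilon\textstyle\int p\cdot d\overline W&=\varepsilon f\cdot w+\tfrac12\varepsilon^2Sw\cdot w+\varepsilon^3\big(Sb\cdot(w-z)+\Theta+\tfrac1{30}\Delta f\cdot w\big),\\
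\tfrac12\varepsilon^2\textstyle\int|p|^2&=\tfrac12\varepsilon^2|f|^2+\varepsilon^3Sf\cdot z.
\end{aligned}
$$

By (2),

$$
\varphi=f\cdot b-\tfrac12|f|^2+\tfrac12\operatorname{div}f,\qquad\nabla\varphi=Sb-\Lambda f+\tfrac12\Delta f. \tag{18}
$$

All terms of orders $\varepsilon$, $\varepsilon^2$ and $\varepsilon^3$ in (17) therefore cancel, and $\mathcal L=\mathcal O(\varepsilon^4)$.

Since $|\mathbf c|\le C\varepsilon(1+|x|+\|W\|_\infty)$, the variable $\mathcal L$ also obeys a bound of the form (12). Hence

$$
\mathrm{KL}(\mu_x\|\nu_x)\le\mathbb E(e^{\mathcal L}-1)^2=\mathcal O(\varepsilon^8).
$$

The chain rule over $N$ steps gives $\mathrm{KL}(P\|\widehat P)\le CH^3$. ∎

### 4.4 Lower Bounds in Total Variation

A lower bound on entropy does not imply one on total variation. The next lemma obtains the latter from a first moment and an entropy *upper* bound for one reference law. Let $\mathsf N_d$ be the law of $d^{-1/2}\sum_{i\le d}g_ig_i'$, where all the $g_i,g_i'$ are independent standard normal variables.

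**Lemma 4.3 (A quadratic test).** *Given $c_1,C_1>0$, there are $c,\delta_0>0$, independent of $d$, with the following property. Suppose a statistic $\Xi$ has law $\mathsf N_d$ under both $P^*$ and $\widehat P$. If*

$$
\mathrm{KL}(P\|P^*)\le C_1\delta^2,\qquad\mathbb E_P\Xi\ge c_1\delta,\qquad0<\delta\le\delta_0,
$$

*then $\mathrm{TV}(P,\widehat P)\ge c\delta$.*

*Proof.* For $|t|<1$ we have $\mathbb E_{P^*}e^{t\Xi}=(1-t^2/d)^{-d/2}\le(1-t^2)^{-1/2}$. Hence

$$
v_L^2:=\sup_d\mathbb E_{P^*}\big[\Xi^2e^{|\Xi|/4};\,|\Xi|>L\big]\longrightarrow0\qquad(L\to\infty).
$$

Fix $L$ with $(C_1+1)v_L\le c_1/2$. Let $\Xi_L$ be $\Xi$ clipped to $[-L,L]$, and put $G=\Xi-\Xi_L$. By symmetry, $\log\mathbb E_{P^*}e^{tG}\le t^2v_L^2$ for $0<t\le\frac14$.

Take $\delta_0=v_L/4$ and $t=\delta/v_L$. The entropy inequality gives

$$
\mathbb E_PG\le t^{-1}\big(\mathrm{KL}(P\|P^*)+\log\mathbb E_{P^*}e^{tG}\big)\le c_1\delta/2.
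$$

Thus $\mathbb E_P\Xi_L\ge c_1\delta/2$, while $\mathbb E_{\widehat P}\Xi_L=0$. So $\mathrm{TV}(P,\widehat P)\ge c_1\delta/(4L)$. ∎

**Lemma 4.4 (Test directions).** *Let $\mathcal G\ne0$ be compact and self-adjoint on an infinite-dimensional closed subspace $\mathfrak K$ of a Hilbert space. Then $\langle\mathcal Gh,h'\rangle>0$ for some orthonormal $h,h'\in\mathfrak K$.*

*If $\mathcal G$ has infinite rank, then for every $r$ there is $c>0$ with the following property. For each subspace $V$ of dimension at most $r$, there are orthonormal $h,h'\in\mathfrak K\cap V^\perp$ with $\langle\mathcal Gh,h'\rangle\ge c$. They can be chosen measurably in $V$.*

*Proof.* For orthonormal $g_1,g_2$, the pair $h,h'=(g_1\pm g_2)/\sqrt2$ is orthonormal and

$$
2\langle\mathcal Gh,h'\rangle=\langle\mathcal Gg_1,g_1\rangle-\langle\mathcal Gg_2,g_2\rangle.
$$

For the first claim, take eigenvectors with distinct eigenvalues.

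For the second, we may replace $(\mathcal G,h')$ by $(-\mathcal G,-h')$, so assume there are infinitely many positive eigenvalues. They tend to zero. For some $c>0$ we can therefore find two $(r+1)$-dimensional spans of eigenvectors, one with eigenvalues at least $4c$ and one with eigenvalues at most $2c$. Each contains a unit vector orthogonal to $V$. Gaussian elimination selects these vectors measurably. ∎

**Corollary 4.5.** *Suppose (14) holds for a space $V_*$ and an exponent $m$, and put $\widehat{\mathcal G}_x=\Pi\mathcal G_x^{(m)}\Pi$. If $\widehat{\mathcal G}_{x_*}\ne0$ for some $x_*$, then $\mathrm{TV}_H(V_*)\ge cH^{m-1/2}$ for small $H$. If $\widehat{\mathcal G}_{x_*}$ has infinite rank, the same holds for $\mathrm{TV}_H^{[r]}$, for every fixed $r$.*

*Proof.* Fix a decoder in the class. For each $n$ and $x$, Lemma 4.4 gives an orthonormal pair $h,h'$ with $\langle\widehat{\mathcal G}_{x_*}h,h'\rangle\ge c$. The pair is orthogonal both to $V_*$ and to the decoder's correction space. Change the sign of $h'$ wherever $\langle\widehat{\mathcal G}_xh,h'\rangle<0$. By continuity of $x\mapsto\widehat{\mathcal G}_x$,

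$$
\langle\widehat{\mathcal G}_xh,h'\rangle\ge\psi(x)
$$

for a bounded continuous $\psi\ge0$ with $\psi(x_*)>0$. This function does not depend on the decoder or on $H$.

Using the pair $h_n,h_n'$ selected by the observed state at $t_n$, define

$$
\Xi=N^{-1/2}\sum_{n<N}U^n(h_n)U^n(h_n').
$$

Let $P^*$ be the law of the optimal decoder for $V_*$. Under both $\widehat P$ and $P^*$, (8) shows that each pair of factors is standard normal given the past. So $\Xi$ has law $\mathsf N_N$ under both.

Under $P$, (13) and (14) give

$$
\mathbb E_P\Xi\ge\sqrt N\,H^m\Big(\frac2N\sum_{n<N}\mathbb E\psi(X_{t_n})-C\varepsilon\Big).
$$

For $t>0$, the law of $X_t$ is equivalent to a nondegenerate Gaussian law, so the average has a positive limit. By (15), $\mathrm{KL}(P\|P^*)=O(H^{2m-1})$. Apply Lemma 4.3 with $\delta=H^{m-1/2}$. ∎

The first part of the corollary and Pinsker's inequality complete the proof of Theorem 3.2.

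*Proof of Theorem 3.1.* Take $V_*=V_1$. The operators $\mathcal A$ and $\mathcal I^*\mathcal I$ have infinite rank, and compression to a subspace of finite codimension preserves this. Corollary 4.5 therefore applies with $m=1$ if $A\not\equiv0$. It applies with $m=2$ if $A\equiv0$ and $\nabla^2\varphi\not\equiv0$. The matching upper bounds are attained by exponential Euler, by (4), and by the decoder (6).

Now suppose that $\varphi$ is affine, and take

$$
V=\big\{\tau\mapsto E_{H(1-\tau)}v+D_{H(1-\tau)}v':\ v,v'\in\mathbb R^K\big\}.
$$

The coordinates of $W^n$ along $V$ carry exactly the information $(\eta_n,J_n)$. The space contains the constants, since $E_s+\Lambda D_s=I$. By (10), $\rho_x$ depends on $U$ only through $Z_1$, $\int Z$ and $U_1$, all of which are functions of $\overline U$. Hence $\rho_x^V=1$, and the decoder of Lemma 4.1 is exact. The conditional law that it samples does not depend on $U^\perp$, so it uses only $(x,\eta_n,J_n,H)$. ∎

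### 4.5 Estimates Uniform in the Spectral Resolution

*Proof of Theorem 3.4.* Identify $\mathbb R^K$ with the span of $e_1,\dots,e_K$, and let $P_K$ be the projection onto it. Then $f(u)=P_KF(u)$ is a gradient, with Lipschitz constant at most $\|F'\|_\infty$. Constants in this proof do not depend on $K$ or $H$.

For $|t-s|\le H\le1$,

$$
\|\Lambda^{1/2}X_t\|_{L^4(\Omega)}\le C\sqrt K,\qquad\|X_t-X_s\|_{L^4(\Omega)}\le C\sqrt{HR}. \tag{19}
$$

To see this, use the mild formula. The moments of $|X_t|$ are bounded because $\sum\lambda_k^{-1}<\infty$. Since $u_0\in H_0^1$ and $\|\Lambda^{1/2}E_t\|_{\rm op}\le t^{-1/2}$, the initial and drift terms contribute $O(1)$ to the first norm and $O(\sqrt H)$ to the second. The Gaussian terms have second moments at most $K/2$ and $C\sum_{k\le K}\min\{H,\lambda_k^{-1}\}\le CHR$.

Put $\mathcal N(u)=1+K^{-1/2}|\Lambda^{1/2}u|$. We claim that

$$
|b(u)|+|\Lambda f(u)|+|\nabla\varphi(u)|\le CK^{3/2}\mathcal N(u),\qquad|\nabla\varphi(u)-\nabla\varphi(v)|\le CK^2\mathcal N(u)|u-v|. \tag{20}
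$$

Indeed, (18) reads

$$
\nabla\varphi(u)=P_K[F'(u)b(u)]-\Lambda f(u)+\tfrac12P_K\Big[F''(u)\sum_{k\le K}e_k^2\Big].
$$

We have $F(u)-F(0)\in H_0^1$ and $|\Lambda^{1/2}P_K1|\le C\sqrt K$, so $|\Lambda^{1/2}f(u)|\le C\sqrt K\mathcal N(u)$. Together with $\lambda_K=\pi^2K^2$ and $\sum e_k^2\le2K$, this gives the first bound. For the second, subtract term by term and use $\|b(u)\|_{L^\infty}\le\sqrt{2K}\,|b(u)|$.

**Upper bounds.** By Girsanov's theorem and (19), exponential Euler has entropy

$$
\frac12\sum_n\int_{t_n}^{t_{n+1}}\mathbb E|f(X_t)-f(X_{t_n})|^2\,dt\le CHR. \tag{21}
$$

This proves the upper bound in part 1. For part 2 we show that

$$
\mathrm{KL}_H(V_1)\le CH^3R^5. \tag{22}
$$

If $HK^2\ge1$, this follows from (21), since then $HR=H^3R^5$. Suppose that $HK^2\le1$.

Let $\mathsf D$ be the Malliavin derivative. Gross's inequality [17] states that $\operatorname{Ent}(g)\le\frac12\mathbb E_\gamma[\|\mathsf Dg\|_{\mathfrak H}^2/g]$ for a positive density $g$ in the Gaussian Sobolev space $\mathbb D^{1,2}$. Under $\gamma$, the covariance operator of $Z$ on $\mathfrak H$ has norm at most $H$. So (11) gives $\rho_x\in L^4(\gamma)$ for all $H$ below a threshold independent of $K$. By (10), $\mathsf D\log\rho_x$ has polynomial growth, and hence $\rho_x\in\mathbb D^{1,2}$.

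We have $\mathsf D\rho_x^{V_1}=\mathbb E_\gamma[\Pi\mathsf D\rho_x\mid U^\perp]$. Gross's inequality and conditional Cauchy–Schwarz give

$$
\operatorname{Ent}(\rho_x^{V_1})\le\tfrac12\mathbb E_{\mu_x}\|\Pi\mathsf D\log\rho_x\|_{\mathfrak H}^2. \tag{23}
$$

Differentiating (10) gives $\mathsf D\log\rho_x=\varepsilon(\Gamma-f(x))$, where

$$
\Gamma(s)=E_{H(1-s)}f(Z_1)-H\int_s^1E_{H(\tau-s)}\nabla\varphi(Z_\tau)\,d\tau,\qquad\Gamma'=H\big(\Lambda\Gamma+\nabla\varphi(Z)\big).
$$

Take $Z_\tau=X_{t_n+H\tau}$. By (19) and (20), $\|\Gamma'(s)\|_{L^2(\Omega)}\le CHK^{3/2}$. The differential equation for $\Gamma$ then gives

$$
\|\Gamma'(s)-\Gamma'(0)\|_{L^2(\Omega)}\le CH\big(K^2\cdot HK^{3/2}+K^2\sqrt{HK}\big)\le CH^{3/2}K^{5/2}.
$$

Since $\Pi$ annihilates affine functions, $\|\Pi(\Gamma-f(x))\|_{\mathfrak H}\le\|\Gamma'-\Gamma'(0)\|_{\mathfrak H}$. The expectation of (23) is therefore at most $CH^4K^5$. Lemma 4.1 gives (22).

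**A first moment.** Fix a small $\theta\in(0,1)$ and put $d=\lfloor\theta R\rfloor$. For $k\le d$, let $\ell_k,\ell_k'$ be an orthonormal pair in $L^2(0,1)$, to be chosen below. Put $\zeta_k=U^n(\ell_ke_k)$ and $\zeta_k'=U^n(\ell_k'e_k)$. Under $P$,

$$
\zeta_k=W^n(\ell_ke_k)+r_k,\qquad r_k=\varepsilon\int_0^1\ell_k\,e_k\cdot\big(f(Z)-f(x)\big)\,d\tau,
$$

and likewise for $\zeta_k'$. Bessel's inequality and (19) give $\sum_k\mathbb E|r_kr_k'|\le CH^2R$.

The derivative $y$ of $Z$ with respect to $W^n$ in the direction $\mathcal I\ell_ke_k$ solves

$$
\dot y=H\big(-\Lambda+f'(Z)\big)y+\varepsilon\ell_ke_k,\qquad y_0=0.
$$

By variation of constants, $|y-\varepsilon(\mathcal I_k\ell_k)e_k|\le C\varepsilon^3$, where $\mathcal I_k\ell(\tau)=\int_0^\tau e^{-\lambda_kH(\tau-s)}\ell(s)\,ds$.

Put $a_k(u)=\int_0^1F'(u)e_k^2$, and let $\mathbb E_n$ denote conditioning on the past at $t_n$. Gaussian integration by parts gives

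$$
\mathbb E_n\big[W^n(\ell_ke_k)\,r_k'\big]=H\int_0^1\ell_k'\,(\mathcal I_k\ell_k)\,\mathbb E_na_k(Z_\tau)\,d\tau+O(H^2).
$$

Moreover,

$$
\mathbb E\big|\mathbb E_na_k(Z_\tau)-a_k(x)\big|\le CHR^{3/2}.
$$

If $R=K$, this follows from Itô's formula, because $|\nabla a_k|\le C$, $|\Delta a_k|\le CK$ and $\mathbb E|b(X_t)|\le CK^{3/2}$. If $R=H^{-1/2}$, it follows from $|\nabla a_k|\le C$ and (19), because then $\sqrt{HR}=HR^{3/2}$.

Set $\beta_k=\langle(\mathcal I_k+\mathcal I_k^*)\ell_k,\ell_k'\rangle$ and $\bar a(u)=\int_0^1F'(u)$. Since $e_k^2=1-\cos(2k\pi\,\cdot)$, Bessel's inequality gives $\sum_k(a_k-\bar a)^2\le C$. Collecting these estimates,

$$
\mathbb E\Big|\sum_{k\le d}\mathbb E_n[\zeta_k\zeta_k']-H\,\bar a(X_{t_n})\sum_{k\le d}\beta_k\Big|\le CH\Big(\sum_{k\le d}\beta_k^2\Big)^{1/2}+CH^2R^{5/2}. \tag{24}
$$

**Choice of directions.** For $k\le d$ we have $\lambda_kH\le\pi^2\theta^2$. In operator norm,

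$$
\mathcal I_k=\mathcal I-\lambda_kH\,\mathcal I^2+O\big((\lambda_kH)^2\big).
$$

For part 1, let $\ell_*$ be the unit vector (A.2), and take $\ell_k,\ell_k'=(\ell_*\pm L_{M+1})/\sqrt2$. Both are orthogonal to the anchored polynomials, and

$$
\beta_k=\tfrac12(M+1)^{-2}+O(\theta^2).
$$

Thus $\beta_k\asymp1$ for small $\theta$. Put $\mathsf b=1$, and let $P^*$ be the law of exponential Euler.

For part 2, apply Lemma 4.4 to the compression of $\mathcal I^*\mathcal I$ to $\{L_0,L_1\}^\perp$. It gives pairs orthogonal to $L_0$, $L_1$ and $V_{(k)}$, with $\langle\mathcal I\ell_k,\mathcal I\ell_k'\rangle\ge c(r)>0$. Integration by parts gives

$$
\beta_k=2\lambda_kH\langle\mathcal I\ell_k,\mathcal I\ell_k'\rangle+O\big((\lambda_kH)^2\big).
$$

Thus $\beta_k\asymp k^2H$ for small $\theta$. Put $\mathsf b=HR^2$, and let $P^*$ be the law of the optimal decoder for $V_1$.

Now fix $\theta$. In both cases, $\sum_k\beta_k\ge c\,\mathsf bR$ for large $R$, and the right side of (24) is at most $CH\mathsf b\sqrt R$.

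**Lower bounds.** With $\operatorname{sgn}0=1$, define for a trajectory $y$

$$
\Xi=(Nd)^{-1/2}\sum_{n<N}\operatorname{sgn}\bar a\big(y(t_n)\big)\sum_{k\le d}U^n(\ell_ke_k)\,U^n(\ell_k'e_k).
$$

By (8), this has law $\mathsf N_{Nd}$ under $P^*$ and under every decoder in the class considered. By (24),

$$
\mathbb E_P\Xi\ge\sqrt{N/d}\;H\mathsf bR\,\Big(\frac cN\sum_{n<N}\mathbb E|\bar a(X_{t_n})|-CR^{-1/2}\Big).
$$

The map $\bar a$ is Lipschitz on $L^2(0,1)$. For Lipschitz $F$, the Galerkin solutions converge to $u$ in mean square, uniformly in time. Together with (19), this shows that the average tends to $T^{-1}\int_0^T\mathbb E|\bar a(u(t))|\,dt$ as $K\to\infty$ and $H\to0$.

This limit is positive. Indeed, $\bar a$ is nonzero at some constant function, because $F$ is nonconstant. For $t>0$, Girsanov's theorem makes the law of $u(t)$ equivalent to a Gaussian law with full support in $L^2(0,1)$ [19].

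Consequently $\mathbb E_P\Xi\ge c\delta$ for $K\ge K_0$ and $H\le H_0$, where $\delta=\mathsf b\sqrt{HR}\le H^{1/4}$. By (21) or (22), $\mathrm{KL}(P\|P^*)\le C\delta^2$. Lemma 4.3 gives both lower bounds. ∎

## 5 Examples

### 5.1 Example 1: The Stochastic Heat Benchmark

The heat benchmark of [1] has white noise and $F(u)=-u-\sin u$, so it is reversible. Here

$$
-\Lambda u\cdot f(u)=\int_0^1(1+\cos u)\,u_x^2\ge0,
$$

and $\operatorname{div}f$ is bounded. Thus $\varphi$ grows quadratically and is not affine. At fixed $K$, the decoder (6) has the optimal order 3/2, while BRiSE has order at most 1/2. For $K\ge H^{-1/2}$, Theorem 3.4 gives optimal order 1/4 for both free and anchored decoders.

### 5.2 Example 2: Colored Noise

For a pointwise reaction $F$, the Jacobian in (1) has entries $\sqrt{q_k/q_j}\int F'(u)e_je_k$. The system is therefore reversible exactly when

$$
(q_j-q_k)\int F'(u)e_je_k=0
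$$

for all retained $j,k$ and all Galerkin states $u$.

The periodic Fisher–KPP noise of [1] has $e_0=1$ and $q_0\ne q_1$. At $u=c+te_1$, the integral for $(j,k)=(0,1)$ equals $tF''(c)+O(t^2)$. With this noise, every nonaffine reaction satisfying our assumptions has optimal order 1/2. This includes smooth truncations of the logistic reaction.

### 5.3 Example 3: Rotation and the Beneš Drift

Let $\Lambda=0$. For $f(x)=\omega(-x_2,x_1)$ with $\omega\ne0$, formula (4) gives

$$
\mathrm{KL}_H(V_M)\sim\frac{\omega^2TH}{2(2M+3)}.
$$

So the barrier is present even for linear equations. For $K=1$ and $f=\tanh$ we have $\varphi=\frac12$, and a decoder using the two bridge features reproduces the path law exactly.

## 6 Discussions and Conclusions

**What does anticipation achieve?** For reversible dynamics, it lowers the path-space entropy from order $H$ to order $H^3$ with two coefficients per mode. Unless $\varphi$ is affine, further coefficients change only the constant. For nonreversible dynamics it gives no gain in order.

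**Why does reversibility matter?** The leading term of the one-step likelihood is $H\int f'U\cdot dU$. Its symmetric part depends only on the endpoint of the driver, so a free constant forcing absorbs it. An anchored space does not contain the constants. The antisymmetric part is a Lévy area, which has infinite rank and survives every correction of bounded rank.

**What remains open?** We assumed nondegenerate noise and globally Lipschitz drift, so the untruncated polynomial benchmarks of [1] are not covered. The basis may depend on the state, but it may not be drawn at random within a step. The upper bound in part 2 of Theorem 3.4 uses the optimal decoder of Lemma 4.1, and we have not shown that (6) has the same dependence on $K$. It is also open which training losses select a decoder of order 3/2 once the anchor is removed.

## References

1. B. Hu, Q. Xu and Z. Li. Learn the dynamics, not the noise: a semigroup-factorized solver for stochastic PDEs. arXiv:2611.40400, 2026.
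2. A. M. Davie and J. G. Gaines. Convergence of numerical schemes for the solution of parabolic stochastic partial differential equations. *Math. Comp.* 70, 2001.
3. A. Jentzen and P. E. Kloeden. Overcoming the order barrier in the numerical approximation of stochastic partial differential equations with additive space-time noise. *Proc. R. Soc. A* 465, 2009.
4. A. Djurdjevac, M. Gerencsér and H. Kremp. Higher order approximation of nonlinear SPDEs with additive space-time white noise. arXiv:2406.03058, 2024.
5. L. Anzeletti, M. Gerencsér and H. Kremp. Overcoming the spatial order barrier for nonlinear SPDEs with additive space-time white noise. arXiv:2608.28727, 2026.
6. J. Foster, T. Lyons and H. Oberhauser. An optimal polynomial approximation of Brownian motion. *SIAM J. Numer. Anal.* 58, 2020.
7. J. Foster, G. dos Reis and C. Strange. High order splitting methods for SDEs satisfying a commutativity condition. *SIAM J. Numer. Anal.* 62, 2024.
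8. J. M. C. Clark and R. J. Cameron. The maximum rate of convergence of discrete approximations for stochastic differential equations. In *Stochastic Differential Systems*, Springer, 1980.
9. A. S. Dickinson. Optimal approximation of the second iterated integral of Brownian motion. *Stoch. Anal. Appl.* 25, 2007.
10. A. S. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. R. Stat. Soc. B* 79, 2017.
11. W. Mou, N. Flammarion, M. J. Wainwright and P. L. Bartlett. Improved bounds for discretization of Langevin diffusions: near-optimal rates without convexity. *Bernoulli* 28, 2022.
12. M. S. Zhang. Analysis of Langevin midpoint methods using an anticipative Girsanov theorem. arXiv:2507.12791, 2025.
13. R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15, 1974.
14. A. Beskos and G. O. Roberts. Exact simulation of diffusions. *Ann. Appl. Probab.* 15, 2005.
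15. V. E. Beneš. Exact finite-dimensional filters for certain diffusions with nonlinear drift. *Stochastics* 5, 1981.
16. O. Zahm, T. Cui, K. Law, A. Spantini and Y. Marzouk. Certified dimension reduction in nonlinear Bayesian inverse problems. *Math. Comp.* 91, 2022.
17. L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.
18. D. Nualart. *The Malliavin Calculus and Related Topics*. Second edition, Springer, 2006.
19. G. Da Prato and J. Zabczyk. *Stochastic Equations in Infinite Dimensions*. Second edition, Cambridge University Press, 2014.

## Appendix: Additional Mathematical Details

### A.1 First-Order Constants

Put $\alpha_j=(2\sqrt{4j^2-1})^{-1}$. The Legendre integration identities are

$$
\mathcal IL_0=\tfrac12L_0+\alpha_1L_1,\qquad\mathcal IL_j=\alpha_{j+1}L_{j+1}-\alpha_jL_{j-1}\quad(j\ge1). \tag{A.1}
$$

Thus $\mathcal A$ is antisymmetric and tridiagonal, with entries $\pm\alpha_j$ between $L_{j-1}$ and $L_j$.

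For polynomial spaces, $\Pi=\Pi_0\otimes I$ with $\Pi_0$ a projection in $L^2(0,1)$. Since $S$ and $A$ are orthogonal in the Hilbert–Schmidt inner product,

$$
\|\Pi\mathcal G^{(1)}\Pi\|_{\rm HS}^2=\tfrac14\|\Pi_0L_0\|^4\,\|S\|_{\rm HS}^2+\|\Pi_0\mathcal A\Pi_0\|_{\rm HS}^2\,\|A\|_{\rm HS}^2.
$$

For $V_M$ we have $\Pi_0L_0=0$ and

$$
\|\Pi_0\mathcal A\Pi_0\|_{\rm HS}^2=2\sum_{j\ge M+2}\alpha_j^2=\frac1{4(2M+3)}.
$$

For $V_M^0$, the range of $\Pi_0$ gains one unit vector. It is the normalized representer of evaluation at zero,

$$
\ell_*=\frac1{M+1}\sum_{j=0}^M(-1)^j\sqrt{2j+1}\,L_j. \tag{A.2}
$$

Hence $\|\Pi_0L_0\|^2=(M+1)^{-2}$, and the squared norm of $\Pi_0\mathcal A\Pi_0$ increases by

$$
2\langle\mathcal A\ell_*,L_{M+1}\rangle^2=\frac{2(2M+1)\alpha_{M+1}^2}{(M+1)^2}=\frac2{(M+1)^2}\cdot\frac1{4(2M+3)}.
$$

These values give (4).

### A.2 The Third-Order Constant

For $j\ge1$, (A.1) gives $\|\mathcal IL_j\|^2=\alpha_j^2+\alpha_{j+1}^2$ and $\langle\mathcal IL_j,\mathcal IL_{j+2}\rangle=-\alpha_{j+1}\alpha_{j+2}$. All other inner products with positive indices vanish. For $V_M$, therefore,

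$$
\|\Pi_0\mathcal I^*\mathcal I\Pi_0\|_{\rm HS}^2=\sum_{j\ge M+1}\Big[\frac1{4(2j-1)^2(2j+3)^2}+\frac1{8(2j+1)(2j+3)^2(2j+5)}\Big].
$$

The summand and $\kappa_{j-1}-\kappa_j$ are both equal to

$$
\frac{12j^2+20j+11}{8(2j-1)^2(2j+1)(2j+3)^2(2j+5)}.
$$

The series telescopes to $\kappa_M$. Hence $\|\Pi\mathcal G^{(2)}\Pi\|_{\rm HS}^2=\frac14\kappa_M\|\nabla^2\varphi\|_{\rm HS}^2$, which gives (5).
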